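# ON THE LOCALLY OPTIMAL TOURS OF A TRAVELING SALESMAN: RATIO 2+ε FOR SYMMETRIC METRICS WITH QUASI-POLYNOMIAL SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search is considered for the traveling salesman problem with symmetric costs obeying the triangle inequality. For every fixed $\varepsilon>0$ a neighborhood is given which does not depend on the costs, can be searched exactly in quasi-polynomial time, and has no local optimum longer than $2+\varepsilon$ times the shortest tour. The search can be made to follow edges of the convex hull of the tours. It is also shown that any cost-independent neighborhood with a constant guarantee contains $\exp(n^{\Omega(1)})$ tours, even when the $n$ cities lie in the Euclidean plane.

**1. Introduction.** A *neighborhood* assigns to each tour $t$ on $n$ cities a set $N(t)$ of tours. Throughout this paper $N(t)$ is fixed before the costs are known. The tour $t$ is *locally optimal* if no member of $N(t)$ is shorter.

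Murty [1] proposed to imitate the simplex method on the convex hull of the tours. This requires a way of generating adjacent tours and a criterion for selecting a better one. The exact form of this program failed. Rao [2] showed that the adjacency test of [1] is incorrect, and Papadimitriou [3] showed that nonadjacency is NP-complete. Neighborhoods whose local optima are all optimal have superexponential size [4]. For general costs, no neighborhood searchable in polynomial time guarantees any constant ratio, unless P = NP [5].

The last result does not apply under the triangle inequality, so one may still ask for a method of this kind which stops only at good tours. The classical neighborhoods do not provide one. For fixed $k$, a tour which cannot be improved by exchanging $k$ edges may be $n^{\Omega(1/k)}$ times too long (Chandra, Karloff and Tovey [6]; see Zhong [7] for sharper bounds). In the plane the worst ratio is of order $\log n/\log\log n$ [8]. Many exponentially large neighborhoods can be searched quickly [9], [10], but we know of none with a constant guarantee for all metrics.

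We prove two results for symmetric costs with the triangle inequality.

(a) Let $N(t)$ consist of the tours whose union with $t$ has cutwidth at most $r$. For fixed $\varepsilon>0$ and a suitable $r=O(\log^9 n)$, every local optimum is within $2+\varepsilon$ of optimal (Theorem 1). A best neighbor can be found in $n^{O(r)}$ operations, and so can a shorter adjacent tour when $t$ is not locally optimal (Theorem 3).

(b) Every neighborhood of at most $N$ tours, $N\ge n$, has worst ratio $\Omega(\log n/\log\log N)$, even in the plane (Theorem 2).

Thus a constant ratio is obtained in quasi-polynomial time by searching the neighbors implicitly, and cannot be obtained in that time by listing them. The point of (a) is the guarantee for local optima; as an approximation algorithm it does not compete with that of Christofides [11]. We do not settle whether polynomial search time is possible, and we claim nothing for asymmetric costs.

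Dynamic programming on graphs of small width has been used to merge tours [12] and to find $k$-exchanges [13]. Short cycles among clusters of cities are used in [7], and a separation of sparse from dense regions in [14]. The rows of Section 4 are modeled on the planar example of [6].

**2. Notation.** Let $n\ge4$. A *tour* is the edge set of an undirected cycle through all the cities. Two tours are *adjacent* if they span an edge of the convex hull $K_T$ of the incidence vectors of tours.

A *metric* $d$ is a symmetric nonnegative cost obeying the triangle inequality. Graphs may have loops and parallel edges, $+$ denotes union with multiplicities, and $d(G)$ is the total length of $G$. We write opt and mst for the lengths of a shortest tour and a shortest spanning tree, so that $\mathrm{mst}\le\mathrm{opt}$. The ball $B(x,\rho)$ is the set of cities within distance $\rho$ of $x$. An edge *meets* a set if it has an end in it. Logarithms are to base 2. In the proofs all constants implied by $O(\cdot)$ are absolute.

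The *width* (cutwidth) of a graph is the least $r$ for which its vertices can be ordered so that at most $r$ edges leave each initial segment. We put
$$N_r(t)=\{s:\ s \text{ is a tour and the simple graph } t\cup s\text{ has width at most }r\}.$$

*Partitions of small diameter.* Bartal [15] proved that for every metric on at most $n$ points and every $\rho>0$ there is a random partition into parts of diameter at most $\rho$ which separates any two points $u,v$ with probability $O(\log n)\,d(u,v)/\rho$. Hence for any graph $G$ on these points, some such partition cuts at most
$$O(\log n)\,d(G)/\rho\quad\text{edges of }G.\tag{1}$$

**3. Mathematical theory.** We shall divide the edges of $t$ into groups, each of which can be removed by a move of small width. All these moves together pay little more than two spanning trees.

THEOREM 1. *There is an absolute constant $c$ with the following property. Let $0<\delta\le\frac12$ and $r\ge c\,(\delta^{-1}\log(n/\delta))^9$. For every metric $d$ and every tour $t$ there is $s\in N_r(t)$ with*
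$$d(t)-d(s)\ge\frac{(1-\delta)\,d(t)-2\,\mathrm{mst}}{n}.\tag{2}$$
*In particular, if $t$ is locally optimal for $N_r$, then $d(t)\le(2+4\delta)\,\mathrm{mst}\le(2+4\delta)\,\mathrm{opt}$.*

*Proof.* As $t\in N_r(t)$, we may assume that the right side of (2) is positive. Add $\delta d(t)/(8n)$ to every distance between distinct cities. Differences of tour lengths do not change, and mst grows by at most $\delta d(t)/8$. So it suffices to prove (2) for the new metric with $\delta/2$ in place of $\delta$. Take the added amount as the unit of length.

For the rest of this section we therefore assume that distinct cities are at distance at least 1, and we put
$$W=d(t)\le 9n/\delta,\qquad L=\log(n/\delta),\qquad b=c_0L/\delta,$$
where $c_0$ is a large absolute constant. There are $O(L)$ powers of 2 between 1 and $2W$.

We use Lemmas 1, 2 and 4, which follow. Lemma 1 gives a price $p(e)$ to each edge of $t$. Lemma 2 distributes the edges of $t$ among closed trails, whose other edges are called links. Let $Q$ be one of the at most $n$ trails containing an edge of $t$. Let $F$ be its edges from $t$, let $J$ be its links, and let $A$ be the connectors which Lemma 1 supplies for $F$. The graph
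$$Y=(t-F)+J+2A$$
is connected and has even degrees. Skipping repeated cities on an Euler circuit of $Y$ gives a tour $s_Q$ with
$$d(t)-d(s_Q)\ge d(F)-d(J)-2\sum_{e\in F}p(e).\tag{3}$$

Skipping cities does not increase the number of edges leaving any set. By Lemma 4 the graph $t+J+A$ has width $O(b^9)$, and hence so does $t\cup s_Q$. Thus $s_Q\in N_r(t)$ if $c$ is large enough.

By Lemma 1 and Lemma 2(i), the right sides of (3) add up to at least $W-2\,\mathrm{mst}-O(L/b)W$. For large $c_0$ this is at least $(1-\delta/2)W-2\,\mathrm{mst}$. One of the tours $s_Q$ gains at least a fraction $1/n$ of this. ∎

LEMMA 1. *There are prices $0\le p(e)\le d(e)$, $e\in t$, with*
$$\sum_{e\in t}p(e)\le\mathrm{mst}+O(L/b)W,$$
*such that the following holds. For every $F\subseteq t$, the graph $t-F$ can be made connected by adding at most one edge for each $e\in F$, called the* connector *of $e$. This connector has length at most $p(e)$, and its ends are within $b^2d(e)$ of both ends of $e$.*

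*Proof.* Let $\theta$ run increasingly through 0 and the distances between cities. Call an edge $e\in t$ *replaceable* if its ends are joined by a path such that

- the cities of the path form a set of diameter at most $b^2d(e)$, and
- each step either has length at most $\theta$ or is an unpriced edge of $t$ other than $e$.

At each $\theta$, give the price $\theta$ to unpriced replaceable edges, one at a time, until there are none. Record a path for each. Every edge $e$ is replaceable when $\theta=d(e)$, so $p(e)\le d(e)$.

Given $F$, delete its edges in the order in which they were priced. If deleting $e$ disconnects the current graph, some step of its recorded path joins the two components. Edges priced after $e$ are still present, so this step has length at most $p(e)$. Add it as the connector of $e$.

It remains to bound the prices. Let $T$ be a shortest spanning tree, so that $d(t+T)\le2W$. For each power of two $\lambda$ with $1\le\lambda\le2W$, use (1) to choose a partition into parts of diameter at most $b^2\lambda/2$. The set $X_\lambda$ of edges of $t+T$ which it cuts satisfies
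$$|X_\lambda|=O\big(LW/(b^2\lambda)\big).$$

Fix a real $\theta\ge0$. Let $U\subseteq t+T$ consist of the edges of $t$ with $p(e)>\theta$ and the edges of $T$ with length at most $\theta$. We claim that deleting all $X_\lambda$ with $\lambda>\theta$ turns $U$ into a forest.

A remaining cycle would contain an edge $e$ of $t$ with $d(e)\ge p(e)>\theta$. Choose $\lambda$ with $\lambda/2<d(e)\le\lambda$. The cycle avoids $X_\lambda$, so it lies in a set of diameter at most $b^2d(e)$. Then $e$ is still replaceable after all prices up to $\theta$ have been given, a contradiction.

A forest has at most $|T|$ edges. Therefore
$$|\{e\in t:p(e)>\theta\}|\le|\{e\in T:d(e)>\theta\}|+\sum_{\lambda>\theta}|X_\lambda|.$$
Integrating over $\theta\ge0$ gives
$$\sum_{e\in t} p(e)\le\mathrm{mst}+\sum_\lambda\lambda|X_\lambda|=\mathrm{mst}+O(L^2/b^2)W.\qquad∎$$

LEMMA 2. *There is a family of closed trails made of edges of $t$ and of additional edges called* links. *Each edge has a weight $\ell(e)$ with $\max(1,d(e))\le\ell(e)\le W$, and $\ell=d$ on $t$. Each trail $Q$ has a scale $\omega_Q$, which is a power of 2. The following hold.*

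(i) *Each edge of $t$ lies in exactly one trail. The weight of the links, summed over all trails, is $O(L/b)W$.*

(ii) *$\ell(Q)=O(b^2\omega_Q)$.*

(iii) *Let $e\in Q$, and let $\omega$ be a power of 2 with $\ell(e)\le\omega<\omega_Q$. Then $e$ has an end $y$ such that*
$$\sum_{f\in t\text{ meeting }B(y,\omega)}\min(d(f),\omega)\le b^2\omega,\tag{4}$$
*and such that the edges of $Q$ of weight at most $\omega$ which meet $B(y,\omega)$ have total weight at most $b^2\omega$.*

*Proof.* We maintain a graph $Z$ with even degrees, initially $t$. We proceed in stages $\omega=1,2,4,\dots$, ending with the first $\omega\ge W$. We shall verify by induction that all the links created weigh at most $W$ in total.

At the start of stage $\omega$, let $G_\omega$ consist of all of $t$ and the links in $Z$. Thus $\ell(Z)\le\ell(G_\omega)\le2W$. Call a city $x$ *thick* at this stage if
$$\sum_{f\in G_\omega\text{ meeting }B(x,\omega)}\min(\ell(f),\omega)>b^2\omega .$$

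*Step 1.* Choose a maximal set of thick cities with mutual distances exceeding $2\omega$, and call them *centers*. Assign each thick city to a center within distance $2\omega$. The balls of radius $\omega$ about the centers are disjoint, and an edge meets at most two of them. So the number $\nu$ of centers is at most $4W/(b^2\omega)$.

*Step 2.* Decompose $Z$ into closed trails. Output those of weight at most $b\omega$ and remove them from $Z$.

On each other trail, set aside the edges heavier than $b\omega$. Cut the remaining stretches into consecutive *blocks*, ending a block when its weight reaches $b\omega$ or its stretch ends. Each block weighs at most $2b\omega$. A trail of weight $\Lambda>b\omega$ has at most $\Lambda/(b\omega)$ stretches, and at most that many blocks which reach weight $b\omega$. Hence there are at most $4W/(b\omega)$ blocks in all.

If a block has an edge with both ends thick, its part from the first such edge to the last, inclusive, is called a *piece*.

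*Step 3.* Form an auxiliary graph on the centers, with one edge for each piece, joining the centers assigned to its two ends. If this graph has more than $2\nu$ edges, it has a subgraph of minimum degree at least 3. It then has a cycle with $O(\log n)$ edges, possibly a loop or a parallel pair. Remove such cycles until at most $2\nu$ edges remain.

For each removed cycle, join its pieces into a closed trail by links of weight $4\omega$. Each link joins two cities with the same center, so its length is at most its weight. Close each remaining piece by a single link of weight $2b\omega$.

Output all these trails. Remove their pieces from $Z$, and add to $Z$ a copy of each new link. The degrees of $Z$ stay even.

The links created in one stage weigh at most
$$4\omega\cdot\frac{4W}{b\omega}+2b\omega\cdot\frac{8W}{b^2\omega}=\frac{32W}{b}.$$
Over all stages this is $O(L/b)W\le W$, which completes the induction. At the last stage $\ell(Z)\le b\omega$, so Step 2 empties $Z$. Each edge of $t$ is thus output once, and each link twice. This proves (i).

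Let $\omega_Q$ be the stage at which $Q$ is output. Then $\ell(Q)=O(b\,\omega_Q\log n)$, which proves (ii).

For (iii), note that a link created at stage $\omega'$ weighs more than $\omega'$. So if $\omega<\omega_Q$, every edge of $Q$ of weight at most $\omega$ is in $Z$ at the start of stage $\omega$, and survives that stage. Such an edge cannot have both ends thick, since it would then be output in Step 2 or lie in a piece. An end $y$ which is not thick has both required properties. ∎

LEMMA 3. *Let $H$ be a graph on a metric space of at most $n$ points. Suppose distinct points have positive distances, and the largest of these is at most $W$ times the smallest. Suppose also that for every set $C$ of points, the edges inside $C$ have total length at most $\Lambda\operatorname{diam}C$. Then $H$ has width $O(\Lambda L^2)$.*

*Proof.* By (1), any set $C$ of at least two points can be partitioned into parts of at most half its diameter, cutting $O(\Lambda L)$ of the edges inside $C$. Apply this recursively, starting with the whole space. The recursion has depth $O(L)$. Order the points so that every set arising in it is consecutive.

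An initial segment splits at most one of these sets at each depth. An edge leaving the segment is cut in the partition of the smallest of these sets containing both its ends, and that set is split by the segment. So $O(\Lambda L^2)$ edges leave the segment. ∎

LEMMA 4. *Let $Q=F+J$ be a trail of Lemma 2, with edges $F\ne\emptyset$ from $t$ and links $J$. Let $A$ be the connectors for $F$. Then $t+J+A$ has width $O(b^9)$.*

*Proof.* The *chord* of a link is the link itself. The chord of an edge of $F$ is its connector, if it has one. The *terminals* of $e\in Q$ are its ends and the ends of its chord. They are within $b^2\ell(e)$ of both ends of $e$, and the chord has length at most $\ell(e)$.

Let $P$ be the set of all terminals, and let $t_P$ be the cycle through $P$ in the order of $t$. We shall apply Lemma 3 to $H=t_P+J+A$.

*Claim 1. For every $x$ and $\rho>0$, the edges of $Q$ of weight at most $\rho$ which meet $B(x,\rho)$ have total weight $O(b^2\rho)$.*

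Suppose there is such an edge $e$. Let $\omega$ be the power of 2 with $4\rho\le\omega<8\rho$. If $\omega\ge\omega_Q$, use Lemma 2(ii). Otherwise take the end $y$ of $e$ given by Lemma 2(iii). It is within $2\rho$ of $x$, so $B(x,\rho)\subseteq B(y,\omega)$, and the claim follows.

Put $\rho_0=\omega_Q/8$.

*Claim 2. For every $x$ and $0<\rho\le\rho_0$,*
$$\sum_{f\in H\text{ meeting }B(x,\rho)}\min(d(f),\rho)=O(b^5\rho).\tag{5}$$

Consider the edges of $Q$ which have a terminal in $B(x,\rho)$. Call such an edge *large* if $\ell(e)>\rho/b^2$, and *small* otherwise.

A large edge with $\lambda/2<\ell(e)\le\lambda$ has its ends in $B(x,2b^2\lambda)$. By Claim 1 there are $O(b^4)$ such edges for each power of two $\lambda$, and so $O(b^5)$ large edges in all. Their chords, and the edges of $t_P$ at their terminals, contribute $O(b^5\rho)$ to (5). If there is no small edge, we are done.

A small edge has both ends in $B(x,2\rho)$. By Claim 1 the chords of small edges contribute $O(b^2\rho)$.

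It remains to bound the contribution of $t_P$. Let $\omega$ be the power of 2 with $4\rho\le\omega<8\rho$; then $\omega<\omega_Q$. Lemma 2(iii), applied to a small edge, gives a city $y$ which satisfies (4) and has $B(x,2\rho)\subseteq B(y,\omega)$.

Let $uv$ be an edge of $t_P$ with $u\in B(x,\rho)$. Follow the corresponding path of $t$ from $u$, until $v$ is reached or the length traveled is at least $\rho$. Every edge traversed meets $B(x,2\rho)$. Together these edges contribute at least $\min(d(u,v),\rho)$ to (4). Different edges of $t_P$ correspond to edge-disjoint paths, so $t_P$ contributes at most $b^2\omega\le8b^2\rho$ to (5). This proves Claim 2.

*Claim 3. $\sum_{f\in H}\min(d(f),\rho_0)=O(b^7\rho_0)$.*

By Lemma 2(ii), the cities of $Q$ are covered by $O(b^2)$ balls of radius $\rho_0/2$. The concentric balls of radius $\rho_0$ contain all terminals of the edges of weight at most $\rho_0/(2b^2)$. Apply (5) to each of these balls. The heavier edges of $Q$ number $O(b^4)$, so their chords and terminals account for only $O(b^4)$ further edges of $H$. This proves Claim 3.

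Now give $P$ the metric $\min(d,\rho_0)$. Claim 2 covers sets of diameter less than $\rho_0$, and Claim 3 covers sets of diameter $\rho_0$. So Lemma 3 applies with $\Lambda=O(b^7)$, and $H$ has an ordering of width $O(b^9)$.

Finally orient $t$. Directly after each terminal in this ordering, insert in order the cities lying between it and the next terminal along $t$. If $S$ is an initial segment of the new ordering, the number of edges of $t$ leaving $S$ exceeds the number of edges of $t_P$ leaving $S\cap P$ by at most 2. ∎

**4. Properties of small neighborhoods.** The next theorem shows that a constant guarantee cannot come from a short list of neighbors, however the list is chosen.

THEOREM 2. *There is an absolute constant $c'>0$ with the following property. Let $t$ be a tour, and let any set of at most $N$ tours be given, where $N\ge n$. The cities can be placed at distinct points of the Euclidean plane so that none of these tours is shorter than $t$, while*
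$$d(t)\ge c'\,\frac{\log n}{\log\log N}\,\mathrm{opt}.$$

*Proof.* Let $q$ be the larger of $\lceil\log N\rceil$ and a sufficiently large absolute integer. Let $h$ be the largest even integer with $12q^{19h}\le n$. Then $h\le q$.

If $\log n/\log\log N$ is below a suitable absolute constant, take $c'$ small and place the cities around a circle in the order of $t$. So we may assume that $h\ge2$ and $h=\Omega(\log n/\log\log N)$. For $1\le j\le h$ put
$$a_j=q^{19(h-j+1)},\qquad w=4a_1,\qquad m_j=\frac{w}{4a_j},\qquad\lambda=\frac wq .$$
Define heights by $y_h=0$ and $y_j=y_{j+1}+2a_j/q$. They are even integers, and $y_j\le4a_j/q$.

*The polygon.* At each height $y_j$ draw the segment $-\lambda-1\le x\le w+\lambda+1$. For $j<h$, join segments $j$ and $j+1$ vertically, at their right ends if $j$ is odd and at their left ends if $j$ is even. Prolong segments 1 and $h$ to $x=-\lambda-3$ and join them vertically there. This gives a simple closed polygon $\Pi$. Its part outside the strip $0\le x\le w$ has length at most $3w$.

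*The cities.* The *outer* cities are the points of $\Pi$ outside the strip with odd abscissa and even ordinate.

For each $j$ take an independent simple random walk $S^j_0=0,S^j_1,\dots$ with steps $\pm1$. Place *inner* cities at height $y_j$ and abscissas
$$a_j\big(2i+S^j_{\min(i,\,2m_j-i)}\big),\qquad i=0,\dots,2m_j.\tag{6}$$
These abscissas run from 0 to $w$ in steps $a_j$ or $3a_j$.

The number of cities does not depend on the walks, and it is at most $3w\le n$. Place any remaining cities on one edge of $\Pi$ between consecutive outer cities. Label all cities along $\Pi$ in the order of $t$, starting from a fixed outer city.

Clearly $d(t)\ge hw$. On the other hand, consider the part of $\Pi$ outside the strip, the bottom segment, and the vertical segments from all inner cities down to the bottom segment. This network is connected and contains every city. Its length is at most
$$3w+w+\sum_j(2m_j+1)y_j\le4w+\frac{3hw}{q}\le7w .$$
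Hence $\mathrm{opt}\le14w$ and $d(t)/\mathrm{opt}\ge h/14$.

Deleting the extra cities leaves $d(t)$ unchanged and lengthens no other tour. By Lemma 6, which follows, each given tour is therefore shorter than $t$ with probability at most $q4^{-q}$. Since $N\le2^q$, there is an outcome in which none of them is. ∎

COROLLARY 1. *Fix $\gamma\ge1$. For all sufficiently large $n$, a neighborhood whose local optima are within a factor $\gamma$ of optimal on all planar Euclidean instances has $|N(t)|\ge2^{\,n^{c'/\gamma}}$ for every $t$.*

*Proof.* Apply Theorem 2 with $N=\max(n,|N(t)|)$. ∎

When $n^2\le N\le\exp((\log n)^{O(1)})$, Theorem 2 is best possible in the plane up to a constant factor, since 2-exchanges guarantee $O(\log n/\log\log n)$ there [8].

LEMMA 5. *Let $S$ be a simple random walk. Let $k_1\le\dots\le k_u$ be nonnegative integers, no value occurring more than twice, and let $z_1,\dots,z_u$ be real. For large $q$, with probability at least $1-4^{-q}$,*
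$$u\le q^{14}+q^{-5}\sum_{i=1}^u|S_{k_i}-z_i| .$$

*Proof.* Assume $u>q^{14}$. Put $D=q^{12}$ and $v=\lfloor u/(2D)\rfloor-1$. For $1\le i\le2D$ form the class of indices $i+2D,\,i+4D,\dots,i+2vD$. Within a class, the first time $k$ is at least $D$, and successive times differ by at least $D$.

Call an index $i$ *close* if $|S_{k_i}-z_i|\le4q^5$. A sum of at least $D$ steps takes any given value with probability at most $D^{-1/2}$. So, given the walk up to the previous time in its class, an index is close with probability at most $(8q^5+1)/q^6\le1/16$.

At least half of a class is therefore close with probability at most $2^v16^{-v/2}=2^{-v}$. Except with probability $2D\,2^{-v}\le4^{-q}$, at least $Dv\ge u/4$ indices are not close. In that case the sum is at least $q^5u$. ∎

LEMMA 6. *A fixed tour $s$ on the inner and outer cities satisfies $d(s)<d(t)$ with probability at most $q4^{-q}$.*

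*Proof.* For an edge $e$, let $\xi(e)$ be the length of the part of its horizontal projection which lies in $[0,w]$. Define its *excess* by
$$\epsilon(e)=d(e)-\xi(e)-(\text{number of outer ends of }e).$$
Outer cities are at distance at least 1 from the strip and at least 2 from each other. So $\epsilon(e)\ge0$, with equality for the edges of $t$.

Let $c(x)$ be the number of edges of $s$ crossing the vertical line at abscissa $x$. Every city has degree 2 in both tours, so
$$d(s)-d(t)=\sum_{e\in s}\epsilon(e)+\Delta,\qquad \Delta=\int_0^w(c(x)-h)\,dx.\tag{7}$$

*Row $j$* is the set of all cities at height $y_j$. An edge of $s$ is a *row edge* if its ends lie in one row, and a *cross edge* otherwise. Let $X$ be the sum of $\xi(e)$ over the cross edges.

The gap between two consecutive inner cities of a row is *open* if no row edge of that row spans it. Let $u_j$ be the number of open gaps in row $j$. The order of the cities in each row is fixed, so which gaps are open does not depend on the walks.

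The open gaps cut each row into *blocks*. Some edge of $s$ leaves each block, and any such edge is a cross edge. Choose one for each block lying between two open gaps of row $j$. Condition on all walks other than $S^j$. This fixes the ends of the chosen edges outside row $j$. By (6) and Lemma 5, applied to each row, with probability at least $1-q4^{-q}$ we have
$$a_ju_j\le 2q^{14}a_j+q^{-5}X\qquad(1\le j\le h).\tag{8}$$
Assume (8) and $d(s)<d(t)$. We shall derive a contradiction.

*The total excess is small.* By (7), $\Delta<0$. Let $m(x)$ be the number of rows with an open gap at $x$. Each of the other $h-m(x)$ rows has a row edge over $x$. Counting the cross edges as well gives
$$\Delta\ge X-\int_0^w m(x)\,dx.\tag{9}$$
Also $h$ is even, and $c(x)$ is even for all but finitely many $x$. Therefore
$$\Delta\ge-2\int_0^w\max(m(x)-1,0)\,dx.\tag{10}$$

By (10), at least two rows have open gaps. Let $k<h$ be the first of them, and put $a=a_k$, $u=u_k$. Let $M$ be the total length of the open gaps in the rows $j>k$. By (8),
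$$M\le3\sum_{j>k}a_ju_j\le3(X+a)/q^4 .$$
By (9), $X\le3au+M$, and hence $X\le4au$. By (10), $-\Delta\le2M$. Since $au\le w$, equation (7) now gives
$$\sum_{e\in s}\epsilon(e)<\frac{30\,au}{q^4}<\frac\lambda4.\tag{11}$$

*There are $u$ cross edges, each with an end in row $k$ at an abscissa in $[-\lambda/2,w]$.* The blocks between open gaps supply $u-1$ of them. Suppose that the leftmost block supplies none.

For almost every $z$ in $I=(-\lambda/2,0)$, consider the cities of this block to the right of $z$. At least two edges of $s$ leave this set, and they must be row edges spanning $z$. So the row edges within this block cover $I$ twice.

The ends of $I$ are even integers, so an outer city to the left of $I$ is at distance at least 1 from it. The excess of each of these row edges is thus at least the length of its part over $I$, less the number of its ends over $I$. Row $k$ has $\lambda/4$ cities over $I$. The total excess is therefore at least $\lambda-\lambda/2$, contrary to (11).

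*These $u$ edges have large excess.* A city in no row is at distance at least $\lambda+1$ from the strip. If one of the $u$ edges ended at such a city, its excess would be at least $\lambda/2-1$, again contrary to (11). So each of them ends in another row, and has vertical extent at least $g=2a/q$.

For $0\le\eta\le1$, the Cauchy–Schwarz inequality gives $\sqrt{\xi^2+g^2}\ge(1-\eta^2)\xi+\eta g$. Take $\eta=1/(4q)$ and sum over the $u$ edges:
$$\sum_{e\in s}\epsilon(e)\ge u(\eta g-2)-\eta^2X\ge u\Big(\frac{a}{4q^2}-2\Big)\ge\frac{au}{8q^2}.$$
For large $q$ this contradicts (11). ∎

**5. An algorithm for generating a shorter adjacent tour.** Given $t$ and $r\ge 2$, we search $N_r(t)$ by building a tour $s$ and an ordering of the cities at the same time.

A *state* is a triple $(S,E,\pi)$. Here $S$ is an initial segment of the ordering, $E$ is the set of edges of $s$ leaving $S$, and $\pi$ pairs the edges of $E$ which are joined by a path of $s$ inside $S$. We admit only states in which at most $r$ edges of $t\cup E$ leave $S$.

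A *transition* adds a city $v\notin S$ and fixes its two edges. These must include all edges of $E$ at $v$. The others must go to cities outside $S\cup\{v\}$, and their lengths are paid at this point. The set $E$ and the pairing $\pi$ are updated accordingly. The two edges at $v$ may be paired by $\pi$ only if $v$ is the last city.

*Step 1.* Find shortest paths from the empty state to the state in which $S$ contains all cities, keeping count of the edges chosen outside $t$. This gives, for each feasible $k\ge1$, a shortest tour $s\in N_r(t)$ with $|s\setminus t|=k$.

*Step 2.* Among these tours choose one of largest *slope* $(d(t)-d(s))/|s\setminus t|$, breaking ties in favor of smaller $|s\setminus t|$. If no slope is positive, stop. Otherwise replace $t$ by $s$ and repeat.

THEOREM 3. *Step 1 uses $n^{O(r)}$ arithmetic operations and determines a shortest tour in $N_r(t)$. Every move made in Step 2 goes to an adjacent tour on $K_T$.*

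*Let $0<\varepsilon\le1$, and let $r$ satisfy the hypothesis of Theorem 1 with $\delta=\varepsilon/8$. Then for every metric and every starting tour, the algorithm reaches a tour of length at most $(2+\varepsilon)\,\mathrm{mst}$ within $O(n^2\log(n/\varepsilon))$ moves.*

*Proof.* The set $S$ is determined, up to complementation, by the at most $r$ edges of $t$ leaving it. There are $n^{O(r)}$ choices for $E$ and $\pi$. So the states form an acyclic network of size $n^{O(r)}$.

A complete path in this network gives every city degree 2, and closes no cycle before the last city. Such paths therefore correspond exactly to tours $s$ with an ordering of $t\cup s$ of width at most $r$. Comparing the tours of Step 1 with $t$ itself proves the first assertion.

Let $s$ be chosen in Step 2. The tours $s'$ with $t\cap s\subseteq s'\subseteq t\cup s$ are the vertices of a face of $K_T$, and they all lie in $N_r(t)$. Identifying tours with their incidence vectors, we can write
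$$s-t=\sum_i\alpha_i(s_i-t),\qquad\alpha_i>0,$$
where the $s_i$ lie on this face and are adjacent to $t$.

Both $d(t)-d(s)$ and $|s\setminus t|$ are linear in $s-t$. So the slope of $s$ is a weighted average of the slopes of the $s_i$. By maximality all these slopes are equal, and the rule for ties gives $|s_1\setminus t|\ge|s\setminus t|$. But $s_1\setminus t\subseteq s\setminus t$ and $t\cap s\subseteq s_1$. Hence $s_1=s$, and $s$ is adjacent to $t$.

Finally put $\Phi=d(t)-2\,\mathrm{mst}/(1-\delta)$. While $\Phi>0$, Theorem 1 provides a neighbor of slope at least $\Phi/(2n^2)$, so the move reduces $\Phi$ by at least that amount. Initially $\Phi\le n\cdot\mathrm{mst}$. After $O(n^2\log(n/\varepsilon))$ moves we have $\Phi\le\frac\varepsilon2\,\mathrm{mst}$, and then $d(t)\le(2+\varepsilon)\,\mathrm{mst}$. ∎

**5.1. A numerical example.** Take $n=6$ and $r=4$. Let the edges $12,13,24,35,46,56$ have length 1 and all others length 2. The tour $t=(1,2,3,4,5,6)$ has length 10.

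The optimal tour $s=(1,2,4,6,5,3)$ has length 6. It lies in $N_4(t)$, since $3,4,4,4,3$ edges of $t\cup s$ leave the proper initial segments of the ordering $1,\dots,6$. Its slope is 1, the largest possible here.

The tour $(1,2,4,3,5,6)$ also lies in $N_4(t)$ and has slope 1, but with only two new edges. Step 2 therefore selects it. The next move replaces $34$ and $16$ by $13$ and $46$, and reaches $s$.
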